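# The Price of Adaptive Stopping for General Noise Reduction Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise reduction lets an analyst request increasingly accurate answers to a query and be charged only for the last one. Rogers, Samorodnitsky, Wu and Ramdas showed that for the Brownian mechanism these charges can be added: if they total at most $\rho$, the interaction is $\rho$-zCDP. We determine how far this filter extends.

Suppose that each of $n$ adaptively chosen mechanisms satisfies zCDP up to every fixed level, and is charged the parameter of the level where it is stopped. We show that the interaction is $O(\rho\log n)$-zCDP. For fixed $\rho>0$ and $\delta\in(0,1)$, the best possible $(\epsilon,\delta)$-DP guarantee has
$$\epsilon=(2+o(1))\,\rho\log_2 n\qquad(n\to\infty).$$
Additive noise with independent increments attains this bound. For a one-bit statistic, so does noise reduction in which every level is exactly the Gaussian mechanism. For exactly Gaussian noise reduction on counts, with addition or removal of a user, a bound on $\epsilon$ independent of $n$ exists when $\delta>\prod_{j\ge1}(1-e^{-2\rho j})$ and does not exist when $\delta$ is below this product.

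## 1 Introduction

An analyst who needs a certain accuracy rarely knows in advance how much noise she can afford. Noise reduction mechanisms [7, 8, 18] let her start with a very noisy answer and refine it until she is satisfied. The answers are correlated so that the whole sequence reveals no more than its last element.

To ask many queries, she also needs a composition theorem. Rogers, Samorodnitsky, Wu and Ramdas [14] gave two. For general ex-post private mechanisms, they add the realized bounds on the privacy loss. For the Brownian mechanism, they add the much smaller realized parameters of zero-concentrated differential privacy (zCDP). They ask which other mechanisms admit an improvement on the first rule.

The second rule makes sense for any mechanism that is zCDP at each fixed level, and we call it the *last-level filter*. There are two natural classes to which one might hope to extend it. One consists of additive noise with independent increments, which is the setting of the appendix of [14] and of the lossless release framework of [1]. The other consists of noise reduction mechanisms with Gaussian marginals. At every fixed level, these have the same accuracy and the same privacy loss as the Brownian mechanism. We show that the filter fails for both classes, and we find the size of the failure.

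Our contributions, for a budget $\rho$ and at most $n$ rounds, are as follows.

- **A general filter.** If every fixed prefix of every mechanism is zCDP, the last-level filter guarantees $110\rho(2+\ln n)$-zCDP (Theorem 2). Adding ex-post bounds instead can give a loss of order $\sqrt{n\rho}$ or more.
- **The exact price.** For fixed $\rho$ and $\delta\in(0,1)$, the optimal $\epsilon$ is $(2+o(1))\rho\log_2n$ (Theorems 3–5). This remains true for additive noise reduction on a real statistic, and for Gaussian noise reduction on a bit.
- **A threshold for counts.** For Gaussian noise reduction on counts, with addition or removal of a user, the infimum of the $\delta$ achievable with $\epsilon$ independent of $n$ is $\prod_{j\ge1}(1-e^{-2\rho j})$ (Theorem 6).

The examples rest on one observation. A guarantee at a fixed level averages over the earlier answers, so those answers may occasionally announce that the next refinement will be unusually informative. The analyst can look for this announcement at almost no charge, and refine only when she sees it. An event of probability about $1/n$ can hide a factor $2\ln n$ in the zCDP parameter. Stopping optimally inside the event gains another factor $1/\ln2$. The main technical step is to prove that nothing more can be gained.

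Privacy filters originate in [13], and the Rényi and zCDP filters are due to [4, 19]. The closest later work is that of Ghazi et al. [5] and Räisä, Koskela and Honkela [11] on ex-post Rényi privacy and its composition. The latter establish this property when each step is private *conditionally on every history*, which covers the Brownian mechanism. We assume only unconditional guarantees for prefixes, which is what noise reduction provides. Regehr et al. [12] and Tran et al. [17] show that filters based on exact privacy profiles can fail, and [12] bounds that failure by a factor logarithmic in the number of rounds. There the cost of a query is known before it runs, a setting in which the zCDP filter is valid.

Our constructions use gradual randomized response [10] and martingales with prescribed marginals [9, 16]. In particular, Hobson [6] imitates exponential Brownian motion by mixing a chosen martingale with a compensating one, and we borrow that idea in Section 5.3. The facts about lognormal moments in Section 6 are classical; see [3].

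## 2 Preliminaries

Let $P$ and $Q$ be the output laws of a mechanism on an ordered pair of neighboring datasets. The *privacy loss* is $L=\ln(dP/dQ)$. Expectations are under $P$ unless marked otherwise. We write $g_t$ for the density of $N(0,t)$.

**Definition 2.1.** A mechanism is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon Q(E)+\delta$ for all neighbors and all events $E$.

It is sufficient that $P(L>\epsilon)\le\delta$ for all neighbors.

### 2.1 Zero-concentrated DP

**Definition 2.2 ([2]).** A mechanism is $r$-zCDP if $\mathbb E e^{\lambda L}\le e^{\lambda(\lambda+1)r}$ for all neighbors and all $\lambda>0$.

This property survives post-processing, and $(\epsilon,0)$-DP implies $\epsilon^2/2$-zCDP [2]. Under $r$-zCDP the laws $P,Q$ are equivalent, so $\mathbb Ee^{-L}=1$. Using both orders of the pair gives
$$\mathbb Ee^{\lambda|L|}\le2e^{\lambda(\lambda+1)r}\qquad(\lambda\ge1).\tag{1}$$
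For $\ell>0$ put $b(r)=r+2\sqrt{r\ell}$. Markov's inequality bounds both $P(L>b(r))$ and $Q(L<-b(r))$ by $e^{-\ell}$. Consequently
$$P(|L|>b(r))\le 2e^{-\ell},\qquad Q(|L|>b(r))\le2e^{-\ell},\qquad Q(E)\le e^{b(r)}P(E)+e^{-\ell}.\tag{2}$$

### 2.2 Noise reduction

**Definition 2.3 ([14, 18]).** A mechanism with outputs $Y^{(1)},\dots,Y^{(k)}$ is a *noise reduction mechanism* if, for every $j$, the prefix $Y^{(1:j)}$ has the same privacy loss as $Y^{(j)}$.

We consider two kinds. Each depends on the data only through a statistic $\theta$, and values with $|\theta-\theta'|\le1$ are neighbors.

- In *additive* noise reduction, $Y^{(k)}-\theta$ and the differences $Y^{(j)}-Y^{(j+1)}$ are independent, with laws not depending on $\theta\in\mathbb R$. Definition 2.3 then holds automatically.
- In *Gaussian* noise reduction, Definition 2.3 holds and $Y^{(j)}\sim N(\theta,t^{(j)})$ for every $\theta$ in the range of the statistic, where $t^{(1)}>\dots>t^{(k)}$.

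The Brownian mechanism belongs to both classes. It adds to $\theta$ the values of a single Brownian path at the times $t^{(j)}$.

## 3 The Last-level Filter

**Definition 3.1.** A *gradual mechanism* has outputs $Y^{(1)},\dots,Y^{(k)}$ and fixed levels $0=\rho^{(0)}<\rho^{(1)}<\dots<\rho^{(k)}$ such that each prefix $Y^{(1:j)}$ is $\rho^{(j)}$-zCDP. A *run* releases $Y^{(1:T)}$, where $T\in\{0,\dots,k\}$ is a stopping time of the outputs. Its *charge* is $\tau=\rho^{(T)}$.

An ordinary zCDP mechanism is the case $k=1$. Gaussian noise reduction is gradual with $\rho^{(j)}=1/(2t^{(j)})$.

**Definition 3.2 (Last-level filter).** In each of at most $n$ rounds, the analyst chooses a gradual mechanism and a stopping rule based on all earlier outputs. The mechanism uses fresh randomness. Its top level may not exceed $\rho$ minus the sum of the earlier charges.

Thus $\sum_i\tau_i\le\rho$ always. For a class $\mathcal C$ of gradual mechanisms, let $\epsilon_n(\mathcal C;\rho,\delta)$ be the infimum of the $\epsilon$ for which all such interactions are $(\epsilon,\delta)$-DP. In upper bounds we condition on the analyst's own coins. The total privacy loss is then the sum of the conditional losses of the runs.

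**Theorem 1 (Rogers et al. [14]).** *If every round uses a zCDP mechanism or the Brownian mechanism, the interaction is $\rho$-zCDP, for every $n$.*

For general mechanisms, we will use the following consequence of Definition 3.1.

**Lemma 3.1 (Truncation).** *Consider a run with loss $L$ and charge $\tau$. For $r>0$, stop it no later than the last level that is at most $r$, and let $L_r$ be the loss of this truncated run. The truncated run is $r$-zCDP and determines the event $\{\tau\le r\}$. On that event, $L=L_r$.*

*Proof.* Let $j$ index that level. The transcript $Y^{(1:T\wedge j)}$ is a function of $Y^{(1:j)}$, and it determines $\{T\le j\}$. The likelihood ratios of the prefixes form a martingale. By optional stopping, the loss of a stopped transcript is the prefix loss evaluated at the stopping index. ∎

## 4 General Composition of Gradual Mechanisms

### 4.1 A zCDP guarantee

We first prove a moment bound for one run. It is an ex-post Rényi guarantee in the sense of [5, 11].

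**Lemma 4.1.** *Let $\lambda>0$, $\alpha=\lambda+1$ and $\ell\ge2$. Every run with $\tau\le\rho$ satisfies*
$$\mathbb E\exp(\lambda L-98\lambda\alpha\ell\tau)\le1+54\lambda\alpha\rho\ell e^{-\ell}.$$

*Proof.* Put $y=98\lambda\alpha\ell\tau$ and $r_*=1/(64\alpha^2\ell)$. Since $\mathbb Ee^{-L_{r_*}}=1$, it suffices to bound the mean of
$$W=e^{\lambda L-y}-1+\lambda(e^{-L_{r_*}}-1).$$
Let $\psi(u)=e^{\lambda u}-1+\lambda(e^{-u}-1)$. Taylor's theorem gives $0\le\psi(u)\le\frac12\lambda\alpha u^2e^{\alpha|u|}$.

For $r$ in the grid $\{2^mr_*:m\in\mathbb Z\}$, set $\lambda_r=\lambda+\sqrt{\ell/r}$ and $c_r=\alpha r+2\sqrt{r\ell}$. Define the error terms
$$e_r=\begin{cases}\psi(L_r)\,\mathbf 1\{|L_r|>2\sqrt{r\ell}\},&r\le r_*,\\[2pt](\lambda/\lambda_r)\exp(\lambda_r(L_r-c_r)),&r>r_*.\end{cases}$$
We claim that
$$\mathbb Ee_r\le6\lambda\alpha r\ell e^{-\ell}.\tag{3}$$

For $r\le r_*$, let $z=|L_r|/\sqrt{r\ell}$, so that $\alpha|L_r|\le z/8$. For $z\ge2$ we have $z^2e^{z/8}\le4e^{1/4}e^{\ell(z-2)}$. Applying (1) with parameter $\sqrt{\ell/r}$ gives $\mathbb Ee^{\ell z}\le2e^{\ell+1/8}$. Now (3) follows from $4e^{3/8}<6$.

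For $r>r_*$, zCDP gives $\mathbb Ee_r\le(\lambda/\lambda_r)e^{-\ell}$, and $1/\lambda_r\le\sqrt{r/\ell}\le8\alpha r$. This proves (3).

If $\tau=0$ then $W=0$. Otherwise let $r$ be the grid point with $r/2<\tau\le r$, so that $L=L_r$.

*Case $\tau\le r_*$.* Here $W=\psi(L)-e^{\lambda L}(1-e^{-y})$. If $|L|\le2\sqrt{r\ell}$, then $\alpha|L|\le1/4$ and $y\ge\lambda\alpha L^2$. It follows that
$$W\le\lambda\alpha L^2\left(\tfrac12e^{1/4}-\tfrac{31}{32}e^{-1/4}\right)\le0.$$
If $|L|>2\sqrt{r\ell}$, then $W\le\psi(L)$. In both situations $W\le e_r$.

*Case $\tau>r_*$.* Here $c_r\le34\alpha\ell\tau$ and $1/\alpha\le64\alpha\ell\tau$, so $y\ge\lambda c_r+\lambda/\alpha$. The inequality $u^a\le1+au$ for $u\ge0$ and $0<a<1$ yields
$$e^{\lambda L-y}\le e^{-\lambda/\alpha}(1+e_r)\le1-\frac{\lambda}{2\alpha}+e_r.$$
Also $\psi(-s)=\lambda\int_0^se^u(1-e^{-\alpha u})\,du$, and $1-e^{-\alpha u}\ge1/5$ for $u\ge1/(4\alpha)=2\sqrt{r_*\ell}$. Therefore
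$$\lambda(e^{-L_{r_*}}-1)\le\lambda(e^{1/(4\alpha)}-1)+5e_{r_*}\le\frac\lambda{2\alpha}+5e_{r_*}.$$
Hence $W\le e_r+5e_{r_*}$.

The grid points that can occur are below $2\rho$, so they sum to at most $4\rho$. The second case requires $r_*<\rho$. By (3), $\mathbb EW\le(24+30)\lambda\alpha\rho\ell e^{-\ell}$. ∎

**Theorem 2.** *Every interaction of at most $n$ rounds with the last-level filter is $110\rho(2+\ln n)$-zCDP.*

*Proof.* Apply Lemma 4.1 conditionally in each round, with $\ell=2+\ln n$. Since $\sum_i\tau_i\le\rho$,
$$\ln\mathbb Ee^{\lambda\sum_iL_i}\le\lambda\alpha\rho\ell\,(98+54ne^{-\ell})\le110\lambda\alpha\rho\ell.\qquad∎$$

### 4.2 The leading constant

For fixed $\delta$, the leading term of $\epsilon$ comes from the drift of the privacy loss. We bound the drift using an auxiliary function. For a differentiable function $C$, write
$$\mathcal DC(s)=1-e^{-s}C(s)-2C'(s)\sinh s.$$

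**Lemma 4.2.** *There is a continuous nonincreasing function $B:[0,\infty)\to[0,1]$, smooth on $(0,\infty)$, such that $\mathcal DB(s)=s/\ln2$ and $B(s)\le s/\sinh s$ for $s>0$.*

*Proof.* Define $\omega\in(0,\pi/2)$ by $\sin\omega=e^{-s}$, and set
$$B(s)=\frac1{\cos\omega}\int_\omega^{\pi/2}\log_2(2\sin u)\,du.$$
This is the average over $[\omega,\pi/2]$, with weight $\sin u$, of the increasing function $\log_2(2\sin u)/\sin u$. So $B$ decreases in $s$ and extends continuously with $B(0)=1$. Since $\int_0^{\pi/2}\ln(2\sin u)\,du=0$, we have $B(\infty)=0$.

From $d\omega/ds=-\tan\omega$ we obtain $\mathcal DC=1-\cot\omega\,(C\cos\omega)'$. Hence $\mathcal DB=s/\ln2$.

For $H(s)=s/\sinh s$, differentiation gives $\mathcal DH=s+s\coth s-1$. Thus
$$\big((H-B)\cos\omega\big)'=s\tan\omega\left[\frac1{\ln2}-1-\Big(\coth s-\frac1s\Big)\right].$$
The function $\coth s-1/s$ increases from $0$ to $1$. So $(H-B)\cos\omega$ first increases and then decreases. It vanishes at $0$ and at $\infty$, and is therefore nonnegative. ∎

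**Lemma 4.3.** *Fix $\ell>0$ and a grid of $N$ positive numbers with maximum $\rho$. For a run with $\tau\le\rho$, round $\tau$ up to the nearest grid point $\bar\tau$. Put $S=b(\bar\tau)$ and $\beta=2Ne^{-\ell}$. Then $P(|L|>S)\le\beta$ and*
$$\mathbb E\big[L\,\mathbf 1\{|L|\le S\}\big]\le\frac{\mathbb ES^2}{2\ln2}+2\beta.$$

*Proof.* By Lemma 3.1, (2) and a union bound, the event $\{|L|>S\}$ has probability at most $\beta$ under both $P$ and $Q$. We also have
$$Q(S>s)\le e^sP(S>s)+\beta\qquad(s\ge0).\tag{4}$$
Indeed, let $r$ be the largest grid point with $b(r)\le s$. Then $\{S>s\}=\{\tau>r\}$, and (2) applies to the run truncated at $r$. If there is no such point, both probabilities equal one.

On $\{|L|\le S\}$, bound the convex function $-\ln$ by its chord on $[e^{-S},e^S]$. With $G(s)=s+e^{-s}B(s)\ge0$, this gives
$$L\le S-\frac S{\sinh S}\,(e^{-L}-e^{-S})\le G(S)-B(S)e^{-L}.$$
Using $G(0)=B(0)$, and then (4) together with $B'\le0$, we find
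$$\begin{aligned}
\mathbb E\big[L\,\mathbf 1\{|L|\le S\}\big]&\le\mathbb E_PG(S)-\mathbb E_QB(S)+\beta\\
&=\int_0^\infty\big[G'(s)P(S>s)-B'(s)Q(S>s)\big]\,ds+\beta\\
&\le\int_0^\infty\big[G'(s)-e^sB'(s)\big]P(S>s)\,ds+2\beta.
\end{aligned}$$
The last bracket equals $\mathcal DB(s)=s/\ln2$. ∎

**Theorem 3.** *Let $\mathcal C$ be the class of all gradual mechanisms. For fixed $\rho>0$ and $\delta\in(0,1)$, as $n\to\infty$,*
$$\epsilon_n(\mathcal C;\rho,\delta)\le(2+o(1))\rho\log_2n.$$

*Proof.* Fix $\eta\in(0,1)$ and put $\ell=(1+\eta)\ln n$. Implied constants depend only on $\rho$ and $\eta$. Use the grid $\rho(1+\eta)^{-m}$, $m\ge0$, ending at its first point below $\eta\rho/n$. Then $N=O(\ln n)$ and $n\beta\to0$. The rounded charges sum to at most $(1+2\eta)\rho$, so
$$\sum_iS_i^2\le V:=(1+2\eta)\rho\,(2\sqrt\ell+\sqrt\rho)^2.$$

For the analysis only, truncate each run at $\rho/\sqrt\ell$. Let $\tilde L_i$ and $\tilde S_i\le S_i$ be the corresponding quantities, so that $\tilde S_i^2=O(\sqrt\ell)$. By Lemma 4.3, the variable
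$$Z_i=\tilde L_i\,\mathbf 1\{|\tilde L_i|\le\tilde S_i\}-\frac{\tilde S_i^2}{2\ln2}$$
has mean at most $2\beta$ given the earlier rounds. Moreover $\sum_iZ_i^2=O(\sqrt\ell\,V)=O(\ell^{3/2})$. Chebyshev's inequality for the centered martingale gives $\sum_iZ_i\le2n\beta+\ell^{4/5}$ with probability $1-O(\ell^{-1/10})$.

With probability at least $1-2n\beta$, every round satisfies $|L_i|\le S_i$ and $|\tilde L_i|\le\tilde S_i$. Truncation changes at most $\sqrt\ell$ runs. On this event, Cauchy–Schwarz therefore gives
$$\sum_i|L_i-\tilde L_i|\le2\ell^{1/4}\sqrt V=O(\ell^{3/4}).$$
Thus, with probability tending to one uniformly over interactions and neighbors,
$$\sum_iL_i\le\frac V{2\ln2}+O(\ell^{4/5})=\big((1+\eta)(1+2\eta)+o(1)\big)\,2\rho\log_2n.$$
Since $\eta$ was arbitrary, the theorem follows. ∎

## 5 Noise Reduction Mechanisms that Attain the Bound

### 5.1 Hiding randomized response

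We use the following form of gradual randomized response; compare [10]. Fix $0=s_0<s_1<\dots<s_k$. Let $\xi,W_0,\dots,W_{k-1}$ be independent bits with
$$\mathbb E(-1)^\xi=\tanh(s_k/2),\qquad\mathbb E(-1)^{W_j}=\frac{\tanh(s_j/2)}{\tanh(s_{j+1}/2)}.$$
On input $\theta\in\{0,1\}$, the *chain* consists of the bits
$$V_j=\theta+\xi+W_j+\dots+W_{k-1}\pmod 2,\qquad1\le j\le k.$$
Let $P$ and $Q$ correspond to $\theta=0$ and $\theta=1$. The bit $V_j$ equals $\theta$ with probability $e^{s_j}/(1+e^{s_j})$, and earlier bits are obtained from it by adding independent noise. So the loss of $(V_1,\dots,V_j)$ is $(-1)^{V_j}s_j$.

Let $T$ be the first $j$ with $V_j=0$, or $k$ if there is none. Let $X=(-1)^{V_T}s_T$ be the loss of the stopped chain.

**Lemma 5.1.** *For every $\eta\in(0,1)$, some chain has $\mathbb EX\ge\dfrac{1-\eta}{2\ln2}\,\mathbb Es_T^2$.*

*Proof.* Let $p_j=P(V_1=\dots=V_j=1)$, with $p_0=1$. This event has probability $e^{s_j}p_j$ under $Q$. Comparing the two probabilities of a first zero at $j$ gives
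$$p_{j-1}-p_j=e^{s_j}(e^{s_{j-1}}p_{j-1}-e^{s_j}p_j),\qquad\text{so}\qquad\frac{p_j}{p_{j-1}}=\frac{e^{s_j+s_{j-1}}-1}{e^{2s_j}-1}.$$
Fix $s_1=u$ and $s_k=v$, and let the mesh on $[u,v]$ tend to zero. Then $p_j-c_uw(s_j)\to0$ uniformly over $j\ge1$, where
$$w(s)=(e^{2s}-1)^{-1/2},\qquad c_u=\frac{\sqrt{e^{2u}-1}}{1+e^u}.$$
Since $\mathbb EX=\mathbb Es_T-2vp_k$,
$$\mathbb EX\to u+c_u\Big(\int_u^vw(s)\,ds-2vw(v)\Big),\qquad\mathbb Es_T^2\to u^2+c_u\int_u^v2s\,w(s)\,ds.$$
Now let $u\to0$ and $v\to\infty$, noting that $c_u\sim\sqrt{u/2}$. The substitution $e^{-s}=\sin\omega$ gives $\int_0^\infty w=\pi/2$ and $\int_0^\infty s\,w(s)\,ds=(\pi/2)\ln2$. The ratio therefore tends to $1/(2\ln2)$. ∎

Fix $\eta$ and such a chain, neither depending on $n$, and set
$$K=2(1-\eta)\ln n,\qquad p=n^{-1+\eta/2},\qquad\text{so that}\quad pe^{K/2}=n^{-\eta/2}.$$

**Definition 5.1.** A sequence of gradual mechanisms, indexed by large $n$, *hides the chain* if the following hold on both inputs $\theta\in\{0,1\}$.

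1. There is a flag $F\sim\mathrm{Bernoulli}(p)$ that can be read at charge at most $n^{-2}$, with error probability at most $e^{-n}$.
2. Given $F=1$, the later levels reveal a copy of the chain, one bit at a time. The charge for reaching $V_j$ is at most $(s_j^2+o(1))/(2K)$, and the top level reveals $V_k$.

**Lemma 5.2.** *Suppose that for every $\eta$ the class $\mathcal C$ contains mechanisms hiding the chain. Then $\epsilon_n(\mathcal C;\rho,\delta)\ge(2-o(1))\rho\log_2n$ for fixed $\rho>0$ and $\delta\in(0,1)$.*

*Proof.* Put $m=\lfloor2(1-\eta)K\rho/\mathbb Es_T^2\rfloor$. In each round the analyst reads the flag. If it is zero she stops the run, and otherwise she follows the chain until $T$. She quits after $m$ chains, after $n$ rounds, or when she cannot afford the top level.

Let $E$ be the event that she completes $m$ chains and that their losses satisfy
$$X_1+\dots+X_m\ge h:=(1-\eta)m\,\mathbb EX.$$
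Under either input, we may treat all flags as correctly read at a cost of $ne^{-n}$ in probability. The chains are then independent copies.

We have $m\to\infty$ and $np/m\to\infty$. By the law of large numbers, with $P$-probability tending to one there are at least $m$ flags, the charges total at most $(1-\eta/2)\rho$, and the losses sum to at least $h$. The top level tends to zero, so it remains affordable. Hence $P(E)\to1$.

On the other hand, $\mathbb E_Qe^X=1$, so $Q(E)\le e^{-h}+ne^{-n}$. Thus $(\epsilon,\delta)$-DP requires
$$\epsilon\ge h-O(1)\ge(1-\eta)^4\,2\rho\log_2n-O(1).$$
Let $\eta\to0$. ∎

### 5.2 Additive noise

We store the flag in the magnitude of the noise and the chain in its parity.

**Theorem 4.** *Let $\mathcal C$ be the class of gradual mechanisms given by additive noise reduction on a real statistic. For fixed $\rho>0$ and $\delta\in(0,1)$, we have $\epsilon_n(\mathcal C;\rho,\delta)=(2+o(1))\rho\log_2n$.*

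*Proof.* By Theorem 3 and Lemma 5.2, it suffices to hide the chain.

*Construction.* Draw $F\sim\mathrm{Bernoulli}(p)$. Let $\xi'$ be $\xi$ if $F=1$, and a fair bit otherwise. Independently, let $U$ be uniform on $(-\frac12,\frac12)$. Let $J$ be an independent even integer with $\Pr(J=i)\propto e^{-\gamma|i|}$, where $\gamma=1/(n(2k+3))$. For a large integer $A$, release in the order $j=0,\dots,k$ the values
$$Y_j=\theta+U+J+2AF+D_j,\qquad D_j=\xi'+W_j+\dots+W_{k-1}.$$
The sum defining $D_j$ is over the integers. Since $Y_j-Y_{j+1}=W_j$, this is additive noise reduction.

For $\theta\in\{0,1\}$ and $A$ large enough, the test $Y_0>A$ recovers $F$ with error at most $e^{-n}$. When $F=1$, the integer nearest to $Y_j$ has parity $V_j$.

*Privacy given the flag.* Since $0\le D_j\le k+1$, the conditional mass of $J+D_j$ at an integer $i$ is within a factor $e^{\gamma(k+1)}$ of
$$c\,e^{-\gamma|i|}\Pr(D_j\equiv i\bmod2\mid F),$$
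where $c$ normalizes the law of $J$. The masses at adjacent integers therefore differ by a factor of at most $e^{Fs_j+1/n}$. Changing a real $\theta$ by at most one changes the integer nearest to $y-\theta$ by at most one. So, given $F$, the release $Y_j$ is $(Fs_j+1/n,0)$-DP.

*Unconditional privacy.* Fix $\lambda>0$ and put
$$a=s_j+1/n,\qquad x=\frac{\lambda(\lambda+1)a^2}{2K},\qquad v=\min\{\lambda a,Kx\}.$$
Revealing $F$ can only increase the Rényi divergence, so
$$\mathbb Ee^{\lambda L}\le e^{\lambda(\lambda+1)/(2n^2)}\big(1+p(e^v-1)\big).$$
We have $\lambda a\le x+K/2$, and $1-e^{-Kx}\le K(1-e^{-x})$ for $K\ge1$. Hence
$$p(e^v-1)=pe^v(1-e^{-v})\le pKe^{K/2}(e^x-1)\le e^x-1$$
for all $\lambda$, once $n$ is large.

Thus $Y_j$, and with it the prefix ending at $Y_j$, is zCDP with parameter
$$\frac1{2n^2}+\frac{(s_j+1/n)^2}{2K}.$$
These levels satisfy Definition 5.1. ∎

### 5.3 Gaussian marginals

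We use Strassen's theorem [16] in the following form. Suppose that probability measures $\kappa,\kappa'$ on $(0,\infty)$ have the same finite mean and that $\int(z-x)_+\,d\kappa(z)\le\int(z-x)_+\,d\kappa'(z)$ for all $x>0$. Then a martingale transition kernel carries $\kappa$ to $\kappa'$.

**Theorem 5.** *Let $\mathcal C$ be the class of Gaussian noise reduction mechanisms for a statistic with range $\{0,1\}$. For fixed $\rho>0$ and $\delta\in(0,1)$, we have $\epsilon_n(\mathcal C;\rho,\delta)=(2+o(1))\rho\log_2n$.*

*Proof.* Again it suffices to hide the chain.

*From martingales to mechanisms.* Suppose that $(R^{(j)})$ is a positive $P$-martingale with $\ln R^{(j)}\sim N(-\rho^{(j)},2\rho^{(j)})$. Define $Q$ by taking its last term as the density with respect to $P$. Release
$$Y^{(j)}=\tfrac12+t^{(j)}\ln R^{(j)},\qquad t^{(j)}=1/(2\rho^{(j)}).$$
Then $Y^{(j)}$ has law $N(0,t^{(j)})$ under $P$ and $N(1,t^{(j)})$ under $Q$. The likelihood ratio of the prefix is $R^{(j)}$, which is a function of $Y^{(j)}$. So every such martingale gives a Gaussian noise reduction mechanism.

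*The flagged branch.* Begin with three levels of the Brownian mechanism, with parameters $n^{-2}/2$, $n^{-2}$ and $r_0=K^{-2}$. The difference $Y^{(1)}-Y^{(2)}$ is independent of $(Y^{(2)},Y^{(3)})$, and its law does not depend on $\theta$. Let $F$ indicate that it lies in a fixed set of probability $p$.

Write $R_0=R^{(3)}$. We append terms $R_1,\dots,R_k$ at the levels $r_j=r_0+d_j$, where $d_j=s_j^2/(2K)$. If $F=1$, draw an independent chain under $P$ and set
$$R_j=R_0\exp\big(-(-1)^{V_j}s_j\big).$$
This is a martingale and it reveals $V_j$. Under $Q$ the revealed bits have the law of the chain with $\theta=1$.

*The unflagged branch.* Let $\nu_j$ be the law of $R_j$ on the flagged branch, and let $\mu_j$ be the lognormal law required at level $r_j$. When $F=0$, we need a martingale with marginals
$$\kappa_j=\frac{\mu_j-p\nu_j}{1-p},\qquad\kappa_0=\mu_0.$$

For $v_1<v_2$, the ratio of the $N(m_1,v_1)$ density to the $N(m_2,v_2)$ density is at most $\sqrt{v_2/v_1}\exp\big(\frac{(m_1-m_2)^2}{2(v_2-v_1)}\big)$. Hence $\nu_j\le D\mu_j$, with
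$$D=\max_{j\ge1}\sqrt{r_j/r_0}\,\exp\frac{(s_j+d_j)^2}{4d_j}=O(\sqrt K\,e^{K/2}).$$
Since $pD\to0$, each $\kappa_j$ is a probability measure of mean one for large $n$.

To check Strassen's condition, fix $x>0$. Let $C(\kappa)$ be $\int(z-x)_+\,d\kappa$ if $x\ge1$, and $\int(x-z)_+\,d\kappa$ if $x<1$. For probability measures of mean one, these two integrals differ by $1-x$, so it suffices to compare the values of $C$.

For the lognormal law of mean one and logarithmic standard deviation $\sigma$, differentiation in $\sigma$ gives
$$C=\sqrt{\frac x{2\pi}}\int_0^\sigma\exp\Big(-\frac{\ln^2x}{2u^2}-\frac{u^2}8\Big)\,du.$$
With $\sigma_j=\sqrt{2r_j}$, rescaling this integral shows that
$$C(\mu_{j-1})\le\frac{\sigma_{j-1}}{\sigma_j}\,e^{\sigma_j^2/8}\,C(\mu_j).$$
The factor on the right does not depend on $x$ and tends to $s_{j-1}/s_j<1$. So there is $c>0$ such that, for large $n$ and all $x$ and $j$,
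$$(1-p)\big(C(\kappa_j)-C(\kappa_{j-1})\big)\ge C(\mu_j)-C(\mu_{j-1})-pC(\nu_j)\ge(c-pD)\,C(\mu_j)\ge0.$$
Strassen's theorem supplies the transitions when $F=0$. The combined martingale has marginals $\mu_j$, and its levels satisfy Definition 5.1. ∎

**Remark 1.** Some restriction on the range is necessary. Suppose the range is an interval with $\theta$ in its interior, and put $Z_j=(Y^{(j)}-\theta)/t^{(j)}$. For all small $h$, the process $\exp(hZ_j-h^2/(2t^{(j)}))$ is a likelihood ratio martingale. This forces $Z$ to have independent Gaussian increments, so the mechanism is Brownian.

## 6 Application: Releasing Counts

The running example of [14] is a count of the users who satisfy a predicate. Its range $\{0,1,2,\dots\}$ lies between the cases of Theorem 5 and Remark 1. In this section, mechanisms are defined for every nonnegative integer $\theta$, and neighboring datasets differ by adding or removing a user. Put
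$$\phi(\rho)=\prod_{j\ge1}(1-e^{-2\rho j}).$$

We need a classical fact about the Stieltjes–Wigert moment problem (see [3]), whose short proof we include. It uses Stieltjes' theorem [15]: a linear functional on real polynomials is integration against a positive measure on $[0,\infty)$ if it is nonnegative on $G(z)^2$ and $zG(z)^2$ for every polynomial $G$.

**Lemma 6.1.** *Consider the random variables $R\ge0$ with $\mathbb ER^m=e^{m(m-1)\rho}$ for all integers $m\ge0$. One of them has $\Pr(R=0)\ge\phi(\rho)$. Moreover, $\limsup_{x\downarrow0}\sup_R\Pr(R\le x)\le\phi(\rho)$.*

*Proof.* Let $q=e^{-2\rho}$ and $\phi_N=\prod_{j=1}^N(1-q^j)$. Define $H_N(z)=\sum_{i=0}^N\binom Ni_qq^{i^2}(-z)^i$. The $q$-binomial theorem gives
$$\mathbb E[R^mH_N(R)]=e^{m(m-1)\rho}\prod_{j=1}^N(1-q^{j-m}).$$
Therefore $\mathbb E[G(R)H_N(R)]=\phi_NG(0)$ whenever $\deg G\le N$. In particular $\mathbb EH_N(R)^2=\phi_N$. Since $H_N(0)=1$, Markov's inequality proves the second claim on letting $x\to0$ and then $N\to\infty$.

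Cauchy–Schwarz also gives $\mathbb EG(R)^2\ge\phi(\rho)G(0)^2$ for every $G$. Taking $R$ lognormal, Stieltjes' theorem thus applies to $G\mapsto\mathbb EG(R)-\phi(\rho)G(0)$. Adding mass $\phi(\rho)$ at zero to the resulting measure proves the first claim. ∎

**Theorem 6.** *Let $\mathcal C$ be the class of Gaussian noise reduction mechanisms for counts, and let $\rho>0$. Then $\sup_n\epsilon_n(\mathcal C;\rho,\delta)$ is finite if $\delta>\phi(\rho)$ and infinite if $\delta<\phi(\rho)$. Mechanisms with three levels suffice for the second statement.*

*Proof.* **The case $\delta>\phi(\rho)$.** Let $Q$ correspond to the dataset with the extra user. Rounds in which the two counts agree contribute no loss. In any other round, the counts are $\theta$ and $\theta+1$.

Let $R^{(j)}$ be the likelihood ratio $dQ/dP$ of a prefix in such a round. Multiplying the ratios for consecutive counts shows that
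$$(R^{(j)})^m e^{-m(m-1)\rho^{(j)}}$$
is the prefix likelihood ratio of $\theta+m$ against $\theta$. It therefore has mean one at the stopping index.

Let $R$ be the likelihood ratio of the whole interaction, and let $d\ge0$ be $\rho$ minus the charges of the rounds in which the counts differ. Put $\bar R=Re^Z$, where $Z\sim N(-d,2d)$ given the transcript. Conditioning round by round gives $\mathbb E\bar R^m=e^{m(m-1)\rho}$. By Jensen's inequality, every event $E$ satisfies
$$P(E)-e^\epsilon Q(E)\le\mathbb E(1-e^\epsilon\bar R)_+\le\Pr(\bar R\le e^{-\epsilon}),$$
$$Q(E)-e^\epsilon P(E)\le\mathbb E(\bar R-e^\epsilon)_+\le e^{2\rho-\epsilon}.$$
By Lemma 6.1, both bounds are below $\delta$ for some $\epsilon$ depending only on $\rho$ and $\delta$.

**The case $\delta<\phi(\rho)$.** Fix any $\epsilon$. Choose $0<\rho_1<\rho_2<\rho$ and $\eta\in(0,1)$ with $(1-\eta)^2\phi(\rho_1)>\delta+\eta$. Put $t=1/(2\rho_2)$. For every large $A$, we will construct a bounded function $w\ge0$ such that
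$$\int w(y)g_t(y-\theta)\,dy=1\quad(\theta=0,1,\dots),\qquad\int_{-\infty}^{-A}wg_t\ge(1-\eta)\phi(\rho_1).\tag{5}$$

*Step 1: an approximate solution.* Take the variable with an atom from Lemma 6.1, at parameter $\rho_1$. Multiply it by an independent $e^Z$, where $Z\sim N(-d,2d)$ and $d=\rho_2-\rho_1$, and call the result $R$. On $\{R>0\}$, put $Y=\frac12+t\ln R$, and write its sub-probability density as $w_0g_t$. The moments of $R$ show that $\int w_0(y)g_t(y-\theta)\,dy$ equals one for integers $\theta\ge1$. For $\theta=0$ it is at most $1-\phi(\rho_1)$.

The variable $Y$ has an independent Gaussian summand of variance $v=2dt^2$. The inequality $g_v(u)\le(2\pi v)^{-1/2}e^{-hu+h^2v/2}$, with $h=\theta/t$, gives
$$w_0(y)\le\sqrt{t/v}\;e^{(y-\theta)^2/(2t)}\qquad(\theta=0,1,\dots).$$
Thus $w_0$ is bounded on $[-A,\infty)$.

Replace $w_0$ on $(-\infty,-A)$ by the constant that makes its integral against $g_t$ equal to one, and call the result $w_1$. Then $w_1g_t$ has mass at least $\phi(\rho_1)$ below $-A$. On that half-line, $g_t(y-\theta)\le e^{-A/t}g_t(y)$ for $\theta\ge1$. So $w_1$ satisfies each equality in (5) up to an error of $e^{-A/t}$.

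*Step 2: exact correction.* By Poisson summation, the sequence $(g_{t+1}(i))_{i\in\mathbb Z}$ has a strictly positive Fourier series. By Wiener's lemma, it has a convolution inverse in $\ell^1(\mathbb Z)$. Hence for any bounded sequence $(c_\theta)$ there is a function $u(y)=\sum_ia_ig_1(y-i)$ with
$$(u*g_t)(\theta)=c_\theta,\qquad\|u\|_\infty\le C_t\|c\|_\infty.$$
Choose $u$ to cancel the errors of $(1-\eta)w_1$. For large $A$ we have $\|u\|_\infty\le\eta$, and then $w=(1-\eta)w_1+\eta+u$ satisfies (5). We also take $A$ large enough that $e^{\epsilon-A/t}\le\eta$.

*Step 3: the mechanism.* Let $p=1/(2\|w\|_\infty)$. Choose $n$ with $(1-p)^n\le\eta$, and then $s$ with $n/(2s)+\rho_2\le\rho$. Release two Brownian levels with variances $2s$ and $s$. As in Theorem 5, their difference determines a flag $F\sim\mathrm{Bernoulli}(p)$ independent of $Y^{(2)}$. Draw $Y'$ with density
$$w(y)\,g_t(y-\theta)\quad\text{if }F=1,\qquad\frac{1-pw(y)}{1-p}\,g_t(y-\theta)\quad\text{if }F=0.$$
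The third level is $Y^{(3)}=(tY^{(2)}+sY')/(s+t)$.

Unconditionally, $Y'\sim N(\theta,t)$ and is independent of $Y^{(2)}$. So $Y^{(3)}$ is Gaussian with mean $\theta$, at level $1/(2s)+\rho_2$. The joint density depends on $\theta$ only through $g_s(Y^{(2)}-\theta)\,g_t(Y'-\theta)$, so its likelihood ratios are those of $Y^{(3)}$. This is therefore a Gaussian noise reduction mechanism.

*Step 4: the analyst.* For at most $n$ rounds, she stops at the second level until she sees a flag. She then requests the third level, computes $Y'$, and quits. This respects the budget.

Consider the event that she sees a flag and $Y'<-A$. When $\theta=0$, its probability is at least $(1-\eta)^2\phi(\rho_1)>\delta+\eta$. When $\theta=1$, its probability is at most $e^{-A/t}\le\eta e^{-\epsilon}$. The interaction is not $(\epsilon,\delta)$-DP. ∎

**Remark 2.** The synthetic experiments in [14] use $\rho\approx1.35$ to obtain $(10,10^{-6})$-DP. At this budget, $\phi(\rho)>0.92$. Those experiments use the Brownian mechanism and are unaffected by our result. However, Gaussian marginals and the noise reduction property alone would not give any finite $\epsilon$ uniformly in $n$, even with $\delta=0.9$. For small budgets the threshold is tiny, since $\ln\phi(\rho)\sim-\pi^2/(12\rho)$ as $\rho\to0$.

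## 7 Conclusion

Charging only for the last level is valid for all gradual zCDP mechanisms once a factor logarithmic in the number of rounds is allowed. For fixed $\rho$ and $\delta$, the resulting worst-case loss is $(2+o(1))\rho\log_2n$. Neither independent increments nor, on a bit, exactly Gaussian marginals reduce it. A filter without this loss must use more about how the levels are coupled.

Our examples are built for a given $n$ and use very noisy initial levels. They give no lower bound for a particular mechanism such as Laplace noise reduction. We have not optimized the constant $110$, treated approximate zCDP, or found the leading constant when $\delta$ decreases polynomially in $n$. It would also be useful to know how many rounds are needed to approach the threshold for counts.
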